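# Optimal Quantum and Parallel Algorithms for Estimating Intrinsic Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local intrinsic dimension and scalar curvature describe the shape of a point cloud near one of its points. Nghiem, Do, Wei and Phan proposed a quantum algorithm that estimates both from the pairwise distances of $N$ points. Its circuit depth is exponential in the neighborhood size $k$ and linear in the inverse accuracy $1/\epsilon$. We reduce the depth to $O(\log N)+\mathrm{polylog}(k\log(1/\epsilon))$ with a classical circuit, and remove the dependence on spectral gaps and ambient dimension. We then give a quantum algorithm with $\widetilde O(N\sqrt{k/\epsilon}+k^3)$ operations in total. Its leading term is optimal in all three parameters up to logarithms, whereas classical algorithms need $\Omega(N^2)$ distance queries. Finally, for fixed $k$ and $\epsilon$, we estimate dimension and curvature at all $N$ points with $\widetilde O(N^{3/2})$ operations, and show that this exponent is optimal.

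## I. Introduction

When high-dimensional data lie near a manifold, the dimension of that manifold counts their local degrees of freedom. Its scalar curvature measures how the volumes of small balls depart from Euclidean ones. Hickok and Blumberg [2] estimate curvature from such volumes, and diffusion geometry [3] supplies a distance with which to define the balls.

Nghiem, Do, Wei and Phan [1] turned this procedure into a quantum algorithm. For $N$ points in $\mathbb R^m$ and neighborhoods of size $k$ (their $\mathcal N$), their Theorem III.1 states the complexity

$$
O\!\left(\frac{\log^{k+3}(N/\epsilon)}{\Delta^{k}\,\epsilon}+\frac{\log(mk)\,\log^{d_i}m}{\delta^{d_i}\,\epsilon}\right). \tag{I.1}
$$

Here $d_i$ is the local dimension, $\Delta$ is a gap between diffusion distances, and $\delta$ is a gap between singular values. The bound counts circuit depth, since the data are loaded by a state-preparation circuit [4] with order $N^2$ ancillas. Other quantum algorithms compute diffusion maps [5] or, given a block-encoding, matrix elements of the heat semigroup [6]. They do not estimate dimension or curvature, and we know of no later improvement of (I.1).

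We improve (I.1) and determine the complexity of the problem in both depth and total number of operations. In depth, standard parallel arithmetic gives an optimal circuit once the kernel is no longer diagonalized. This is in the spirit of the comparisons made by Tang [7] and by Jaques and Rattew [8]. In total cost, there is a provable quadratic quantum advantage.

Known methods for quantum neighbor search [9–11] and summation [12] find one neighborhood at cost $\widetilde O(N\sqrt{k/\epsilon})$. Repeating them loses a factor $k$ for the curvature and a factor $N$ for the whole cloud. We remove the first loss by a summation lemma for terms that are themselves only estimated. It combines the heavy-term method of [12] with multilevel estimation, as used in [13, 14]. We reduce the second loss to $\sqrt N$ by a data structure that combines length-squared sampling [15] with hub lists of the kind in [16, 17]. These two tools and the matching lower bounds are our main technical contributions.

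Section II defines the estimator. Section III describes the algorithms and states the main theorems. Section IV compares them with (I.1) and treats the whole cloud. The proofs are in the appendices.

## II. Classical Algorithm

We use the estimator of [1, Sec. III], with lengths measured in units of the kernel scale. For $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^m$, put $D_{jl}=\|\mathbf x_j-\mathbf x_l\|^2$ and $K_{jl}=e^{-D_{jl}}$. Points other than the point of interest $\mathbf x_i$ may be repeated. The hyperparameters are $k\ge2$, $h>0$ and $\tau\in[0.9,0.99]$.

**Distances.** The one-step diffusion distance is defined through the eigenpairs $(\lambda_c,\psi_c)$ of $K$. As in [3], the spectral sum simplifies:

$$
d_G^2(j,l)=\sum_c\lambda_c^2\big(\psi_c(j)-\psi_c(l)\big)^2=\sum_{c=1}^N(K_{jc}-K_{lc})^2. \tag{II.1}
$$

Let $J=(j_1=i,j_2,\dots,j_k)$ list the $k$ points nearest to $\mathbf x_i$ in this distance, in increasing order. Put $r_a=d_G(i,j_a)$.

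**Dimension.** The Gram matrix of the centered points of $J$ is given by the double-centering formula

$$
G=-\tfrac12HD_JH,\qquad H=I-\tfrac1k\mathbf 1\mathbf 1^{\mathsf T}, \tag{II.2}
$$

where $D_J$ is the corresponding $k\times k$ submatrix of $D$. Let $d_J(\tau)$ be the least $p$ such that the $p$ largest eigenvalues of $G$ sum to at least $\tau\operatorname{Tr}G$. The local dimension is $d_i=d_J(\tau)$.

**Curvature.** The density $\rho_j\in[1,k]$ is the sum of the $k$ largest values of $\exp(-d_G^2(j,l)/h^2)$ over $l$. The ball of radius $r_a$ is assigned the volume $V_a=\sum_{c\le a}1/\rho_{j_c}$. One fits $1+Ar_a^2$ to $V_a/(\omega_dr_a^d)$ by least squares over $2\le a\le k$, where $\omega_d$ is the volume of the unit $d$-ball. The curvature is $-6(d+2)A$, which equals $S_J(d)=S^+-S^-$ with

$$
S^+=6(d+2)\frac{\sum_a r_a^2}{\sum_a r_a^4},\qquad
S^-=\sum_{c=1}^k\frac{W_c}{\rho_{j_c}},\qquad
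W_c=\frac{6(d+2)}{\omega_d}\,\frac{\sum_{a\ge\max(c,2)}r_a^{2-d}}{\sum_a r_a^4}. \tag{II.3}
$$

Thus $S(\mathbf x_i)=S_J(d_i)$. We write $\bar S=S^++S^-$ for the scale of the fit. The closed form printed in [1, Eq. (III.10)] differs from the least-squares minimizer. It is also a positive combination of the $1/\rho_{j_c}$ with weights determined by the radii, and our proofs apply to it unchanged.

Sorting and thresholding are discontinuous, so we specify what accuracy means.

**Definition II.1.** Let $0<\epsilon\le1/200$. An *$\epsilon$-neighborhood* of $\mathbf x_i$ is a list $J=(j_1=i,\dots,j_k)$ of distinct indices such that

$$
d_G(i,j_a)\le(1+\epsilon)\,d_G(i,l)\quad\text{for all }a\text{ and all }l\notin\{j_1,\dots,j_a\}.
$$

An *$\epsilon$-solution* consists of such a list, an integer $\hat d$ and a number $\hat S$ with

$$
d_J(\tau-\epsilon)\le\hat d\le d_J(\tau+\epsilon),\qquad |\hat S-S_J(\hat d)|\le\epsilon\bar S .
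$$

Suppose that consecutive values among the $k+1$ smallest distances differ by a factor above $1+\epsilon$, and that no cumulative variance ratio lies within $\epsilon$ of $\tau$. Then $J$ is exact, $\hat d=d_i$, and $\hat S$ approximates $S(\mathbf x_i)$. As in [1], we study the cost of computing this estimator and make no claim about its statistical consistency.

## III. Quantum Algorithm

The input is the table $D$. Its entries, and $h^2$ and $\tau$, have $b$ bits on each side of the binary point. Put $L=b+\lceil\log_2(N/\epsilon)\rceil$. The notation $\widetilde O$ hides a fixed power of $L$. We use two measures of complexity.

1. **Depth.** The table is supplied as input bits to a circuit with gates of bounded fan-in.
2. **Cost.** The entries of $D$ can be queried in superposition. We count all queries, elementary gates and quantum random accesses to working memory.

By (II.1) and (II.3), the main term $S^-$ consists of three nested sums. It is a sum of $k$ reciprocal densities. Each density is a sum of the $k$ largest among $N$ terms, and each of those terms depends on a sum of $N$ squares. A parallel circuit can evaluate each layer in logarithmic depth.

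For the cost, we prove the following composition rule in Appendix A. Suppose each of $n$ nonnegative numbers can be estimated to any relative error $\eta$ at cost $\widetilde O(T/\sqrt\eta)$. Then their sum can be estimated at cost $\widetilde O(T\sqrt{n/\eta})$. The same holds for the truncated sums that define the densities. The factor $\eta^{-1/2}$ is therefore paid only once across the three layers, and the neighborhoods of the neighbors are never listed.

| Objective | Cost |
|---|---|
| One diffusion distance | $\widetilde O(\sqrt{N/\epsilon})$ |
| One density | $\widetilde O(N/\sqrt\epsilon)$ |
| The neighborhood $J$ | $\widetilde O(N\sqrt{k/\epsilon})$ |
| The dimension, given $J$ | $\widetilde O(k^3)$ |
| The sum $S^-$, given its weights | $\widetilde O(N\sqrt{k/\epsilon})$ |

**Table I.** Costs of the steps of the quantum algorithm.

**Theorem III.1.** *The following hold for every point cloud, in every ambient dimension.*

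*(a) A deterministic classical circuit of size $N^2(kL)^{O(1)}$ and depth*
$$
O(\log N)+\log^{O(1)}\!\big(kb\log(1/\epsilon)\big)
$$
*outputs an $\epsilon$-solution at $\mathbf x_i$ that also satisfies $|\hat S-S_J(\hat d)|\le\epsilon$.*

*(b) A quantum algorithm outputs an $\epsilon$-solution at $\mathbf x_i$, with probability at least $2/3$, at cost*
$$
\widetilde O\big(N\sqrt{k/\epsilon}+k^3\big).
$$

**Theorem III.2.** *There is a constant $\epsilon_0>0$ such that the following hold for all large $N$, all $1/N\le\epsilon\le\epsilon_0$ and all $4\le k\le N/4$, already with $b=O(\log N)$.*

*(a) Finding an $\epsilon$-neighborhood with probability $2/3$ requires*
$$
\Omega\Big(N\sqrt k\,\max\big\{1,(\epsilon\log N)^{-1/2}\big\}\Big)
$$
*quantum queries to $D$, and $\Omega(N^2)$ randomized classical queries.*

*(b) If $k\le1/(4\epsilon)$, both bounds hold even when only $\hat d$ is to be output. In that case every classical or quantum circuit for $\hat d$ has depth $\Omega(\log N)$ and size $\Omega(N^2)$.*

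Theorem III.1 is proved in Appendices B and C, and Theorem III.2 in Appendix D. For $4\le k\le N^{2/5}$ and $1/N\le\epsilon\le\epsilon_0$, they show that the quantum cost is $\widetilde\Theta(N\sqrt{k/\epsilon})$.

## IV. Discussion

**Comparison in depth.** For fixed $k$, $\epsilon$ and gaps, Theorem III.1(a) replaces $\log^{k+3}N$ by the optimal $\log N$. The dependence on $k$ falls from exponential to polylogarithmic, and $1/\epsilon$ becomes a power of $\log\log(1/\epsilon)$. The parameters $m$, $\delta$ and $d_i$ disappear. Since $d_G<\sqrt N$, taking $\epsilon\le\Delta/\sqrt N$ gives the exact neighborhood. Hence $\Delta^{-k}$ becomes a power of $\log\log(1/\Delta)$.

**Quantum advantage.** Table I of [1] defines $\Delta$ as the smallest gap among all $N$ distances from $\mathbf x_i$. These lie in $[0,\sqrt N)$, so $\Delta\le2/\sqrt N$, and the expression in (I.1) is at least $(N/4)^{k/2}$. Run at accuracy $\min\{\epsilon,\Delta^2/2\}$, Theorem III.1(b) returns a solution with the exact neighborhood at total cost

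$$
\widetilde O\big(\sqrt k\,(\Delta^{-3}+\Delta^{-2}\epsilon^{-1/2})+k^3\big),
$$

in place of $\Delta^{-k}\epsilon^{-1}$. Additive error $\epsilon$ in the curvature costs a further factor of at most $\max\{1,\bar S\}^{1/2}$. The analysis in [1] treats the distances that determine $\bar S$ as constants.

If $\Delta$ refers only to the first $k$ gaps, it can be constant, but then (I.1) cannot bound the total cost (Remark D.1). Classically, (II.1) gives cost $\widetilde O(kN^2)$, below the $O(N^3)$ quoted in [1]. So for fixed $k$ and $\epsilon$, the quantum advantage is quadratic in cost, and there is no asymptotic advantage in depth.

**Application to the whole cloud.** The global dimension is defined in [1] as the median of the $d_j$. Applying Theorem III.1(b) at every point would cost $\widetilde O(N^2)$ and lose the advantage. Appendix E shows how the points can share the work.

**Theorem IV.1.** *For distinct points, a quantum algorithm outputs $\epsilon$-solutions at all $N$ points, with probability at least $2/3$, at cost*
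$$
\widetilde O\big((kN)^{3/2}/\epsilon^2+k^3N\big).
$$
*For $k=3$ and $N\equiv2\pmod4$, computing only the median of their dimensions requires $\Omega(N^{3/2})$ quantum queries to $D$.*

## V. Conclusion

From pairwise distances, and at fixed neighborhood size and accuracy, dimension and curvature at one point require depth $\Theta(\log N)$, quantum cost $\widetilde\Theta(N)$ and classical cost $\widetilde\Theta(N^2)$. For the whole cloud, the quantum cost is $\widetilde\Theta(N^{3/2})$.

Two questions remain. We have not determined the best dependence on $k$ and $\epsilon$ in Theorem IV.1. Also, our tight lower bounds use high-dimensional clouds accessed through their distances. Access to coordinates, or a promise that the data sample a smooth low-dimensional manifold, may allow a smaller cost.

## Appendix A: Selecting and summing estimated numbers

We use three known facts. A *run* is one use of a given circuit or its inverse, and each fact has $\widetilde O(1)$ multiplicative overhead in gates.

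* **Amplitude estimation and amplification [18].** For an output event of probability $p$, $\widetilde O(p_0^{-1/2})$ runs distinguish $p\le p_0$ from $p\ge3p_0/2$. If $p\ge p_0$, as many runs sample the output conditioned on the event.
* **Mean estimation [19, Theorem 1.1].** $O(M)$ runs estimate the mean of a real output within $\mathrm{sd}/M$, with probability $2/3$. The standard deviation $\mathrm{sd}$ need not be known.
* **Minimum finding [10].** The $q$ smallest of $n$ exactly computable values can be found with $\widetilde O(\sqrt{nq})$ evaluations.

Numbers are stored in floating point with $O(L)$ bits. Distinct points satisfy $d_G(j,l)\ge1-K_{jl}\ge2^{-b-1}$, and repeated points have identical kernel rows. Rounding therefore causes negligible relative errors, which we suppress.

By repetition and medians, every subroutine fails with probability at most $2^{-CL}$, for a large constant $C$. Its coherent version is then within $O(2^{-CL/2})$ of a unitary that never fails. There are only $2^{O(L)}$ calls in total, so we may assume that all error guarantees hold. Estimates remain random, and we never assume that two calls agree.

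**Definition A.1.** A family of numbers $a_j\ge0$ is *$T$-estimable* if a circuit, given $j$ and $\eta\le1/2$, outputs $\hat a_j\in[(1-\eta)a_j,\,a_j]$ at cost $\widetilde O(T/\sqrt\eta)$. We call $\eta$ the accuracy.

A two-sided estimate with relative error $\eta/2$ takes this form after division by $1+\eta/2$. Consequently, $T$-estimability is preserved by known positive multiples, square roots and reciprocals of positive numbers. It is also preserved by $a\mapsto e^{-\min(a,\Lambda)}$ for $\Lambda=O(L)$. Each of these maps enlarges small relative errors by a factor $O(L)$.

Write $a_{(q)}$ for the $q$-th largest of $a_1,\dots,a_n$. The first lemma is a multiplicative version of approximate minimum finding [11]. We prove it because we also need the threshold in part (a).

**Lemma A.1.** *Let $a_1,\dots,a_n$ be $T$-estimable, and let $1\le q\le n$.*

*(a) At cost $\widetilde O(T\sqrt{n/(q\eta)})$ one can find $0\le t_0\le a_{(q)}/(1-\eta)$ such that at most $4q$ of the $a_j$ exceed $t_0$.*

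*(b) At cost $\widetilde O(T\sqrt{nq/\eta})$ one can find distinct $j_1,\dots,j_q$ with $a_{j_s}\ge(1-\eta)a_l$ whenever $l\notin\{j_1,\dots,j_s\}$.*

*Proof.* If $n<3q$, take $t_0=0$ in (a), and estimate and sort all the numbers in (b).

Otherwise let $U$ be a uniform index. Order the possible values of $Y=(\hat a_U,U)$ lexicographically, and put $p(y)=\Pr[Y\ge y]$. Bisect over these values, using a test that distinguishes $p\le2q/n$ from $p\ge3q/n$. This gives adjacent values $y<y'$ with $p(y)>2q/n$ and $p(y')<3q/n$. Each value has probability at most $1/n$, so $p(y)<4q/n$.

Let $t$ be the first component of $y$, and put $t_0=t/(1-\eta)$. An index with $a_j>t_0$ always has $\hat a_j>t$ and contributes $1/n$ to $p(y)$. There are thus at most $4q$ such indices. At least $2q$ indices can produce $\hat a_j\ge t$, so $t\le a_{(q)}$. This proves (a).

For (b), draw $O(qL)$ samples of $Y$ conditioned on $Y\ge y$. In each sample, every index has probability at most $1/(2q)$, and every index with $a_j>t_0$ has probability at least $1/(4q)$. With overwhelming probability we see at least $q$ indices, including all of the latter kind. Keep one observed estimate for each index, and output the $q$ largest in order.

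If $l$ was seen but not listed before $j_s$, then $a_{j_s}\ge\hat a_{j_s}\ge\hat a_l\ge(1-\eta)a_l$. If $l$ was not seen, then $a_{j_s}\ge t\ge(1-\eta)a_l$. ∎

The next lemma is the main tool. For exactly known terms and $t=0$, it recovers the bound of [12] up to logarithms.

**Lemma A.2.** *Let $a_1,\dots,a_n$ be $T$-estimable, let $t\ge0$, and put $A=\sum_{j:a_j>t}a_j$. For $\theta=2^{-R}$ with integer $R\ge1$, the sum $\sum_j(a_j-t)_+$ can be estimated within $2\theta A$ at cost $\widetilde O(T\sqrt{n/\theta})$. In particular, $\sum_ja_j$ is $T\sqrt n$-estimable.*

*Proof.* We first remove the large contributions, and then estimate the remainder level by level.

For $\ell=1,\dots,R$, put $\eta_\ell=2^{-\ell}$ and $q_\ell=\min\{n,\eta_\ell/\theta\}$. Use Lemma A.1(b) at accuracy $\eta_\ell$ to select a set $H_\ell$ of $q_\ell$ indices, and estimate its members at that accuracy. Each level costs $\widetilde O(T\sqrt{nq_\ell/\eta_\ell})\le\widetilde O(T\sqrt{n/\theta})$.

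Let $c_j$ be the maximum of $t$ and all estimates obtained for $j$. Only the selected indices need to be stored. With $z_j=(a_j-c_j)_+$ we have

$$
(a_j-t)_+=(c_j-t)+z_j .
$$

The sum of the first terms on the right is known. We claim that

$$
z_j\le8\theta A\quad\text{for every }j. \tag{A.1}
$$

Suppose $z_j>0$, so that $t<a_j\le A$. The claim is clear if $z_j<2\theta a_j$. Otherwise choose $\ell$ with $2\eta_\ell a_j\le z_j<4\eta_\ell a_j$. Membership $j\in H_\ell$ would give $z_j\le\eta_\ell a_j$. Hence $j\notin H_\ell$, and so $q_\ell=\eta_\ell/\theta$. Every $l\in H_\ell$ then satisfies

$$
a_l\ge(1-\eta_\ell)a_j>a_j-z_j=c_j\ge t .
$$

All of these indices contribute to $A$. Thus $A\ge(\eta_\ell/\theta)\,a_j/2>z_j/(8\theta)$, which proves (A.1).

Now let $U$ be uniform. Put $Z_0=0$ and $Z_\ell=(\hat a_U-c_U)_+$, where $\hat a_U$ has accuracy $\eta_\ell$. With $\eta_0=1$, we have $0\le z_U-Z_\ell\le\min\{z_U,\eta_\ell a_U\}$ for all $\ell\ge0$. This difference vanishes unless $a_U>t$. By (A.1),

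$$
\mathbb E(z_U-Z_\ell)^2\le\frac{8\theta\eta_\ell A^2}{n},
\qquad\text{and hence}\qquad
\mathbb E(Z_\ell-Z_{\ell-1})^2\le\frac{24\,\theta\eta_\ell A^2}{n},
$$

where $Z_\ell$ and $Z_{\ell-1}$ use the same $U$.

Mean estimation with $M=\lceil5R\sqrt{n\eta_\ell/\theta}\,\rceil$ gives $\mathbb E(Z_\ell-Z_{\ell-1})$ within $\theta A/(nR)$. One run costs $\widetilde O(T/\sqrt{\eta_\ell})$, so each level again costs $\widetilde O(T\sqrt{n/\theta})$. Summing over the levels gives $n\,\mathbb EZ_R$ within $\theta A$. Finally, $n\,\mathbb EZ_R$ is within $\theta A$ of $\sum_jz_j$. ∎

**Lemma A.3.** *If $a_1,\dots,a_n$ are $T$-estimable and $\max_ja_j=1$, then $F=a_{(1)}+\dots+a_{(q)}$ is $T\sqrt n$-estimable for every $q\le n$.*

*Proof.* We use the variational formula familiar from [20]. The function

$$
\Phi(t)=qt+\sum_j(a_j-t)_+
$$

is convex, has slopes in $[-n,q]$, and attains its minimum $F\ge1$ at $a_{(q)}$. Take $t_0$ from Lemma A.1(a). The minimum of $\Phi$ on $[t_0,2]$ is at most $F+2\eta qa_{(q)}\le(1+2\eta)F$. For $t\ge t_0$, at most $4q$ terms exceed $t$, so $A\le4F$. Lemma A.2 therefore evaluates $\Phi(t)$ within $8\theta F$.

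Perform ternary search on $[t_0,2]$. In each round, evaluate $\Phi$ at the two trisection points and discard the outer third next to the larger estimate. By convexity, one round raises the minimum over the retained interval by at most $16\theta F$. After $R'=O(\log(n/\eta))$ rounds, the interval has length at most $\eta/n$, so $\Phi$ varies on it by at most $\eta F$. With $\theta=\Theta(\eta/R')$, a final evaluation gives $F$ to relative error $O(\eta)$. ∎

## Appendix B: Proof of Theorem III.1(b)

**Step 1: Neighborhood.** The numbers $(K_{jc}-K_{lc})^2$ are $1$-estimable. By (II.1) and Lemma A.2, the numbers $d_G^2(j,l)$ are $\sqrt N$-estimable. Apply Lemma A.1(b) to $1/d_G(i,l)$, $l\ne i$, with $q=k-1$ and $\eta=\epsilon/2$. This gives an $\epsilon$-neighborhood $J$ at cost $\widetilde O(N\sqrt{k/\epsilon})$.

**Step 2: Dimension.** Read $D_J$ and form $G$ by (II.2). Compute its eigenvalues classically within $\epsilon\operatorname{Tr}G/k$, at cost $\widetilde O(k^3)$. Every cumulative variance ratio is then known within $\epsilon$. The least $p$ whose estimated ratio reaches $\tau$ is a valid $\hat d$.

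**Step 3: Weights.** Estimate the radii to relative error $\epsilon/(100k)$, using Lemma A.2 if $k\le\sqrt N$ and direct summation otherwise. The cost is

$$
\widetilde O\big(k\sqrt{Nk/\epsilon}\big)\le\widetilde O\big(N\sqrt{k/\epsilon}\big)
\qquad\text{or}\qquad
\widetilde O(kN)\le\widetilde O(k^3),
$$

respectively. Since $\hat d\le k$, this determines $S^+$ and all $W_c$ to relative error $\epsilon/10$.

**Step 4: Curvature.** Put $\Lambda=\ln(10k/\epsilon)$ and $g_{jl}=\exp(-\min\{d_G^2(j,l)/h^2,\Lambda\})$. Let $\rho'_j$ be the sum of the $k$ largest $g_{jl}$. Then $|\rho'_j-\rho_j|\le\epsilon/10\le\epsilon\rho_j/10$.

The $g_{jl}$ are $\sqrt N$-estimable and $g_{jj}=1$. By Lemma A.3, the $\rho'_j$ are $N$-estimable. By Lemma A.2, the sum $\sum_c\hat W_c/\rho'_{j_c}$ is $N\sqrt k$-estimable, where $\hat W_c$ are the stored weights. Estimating it at accuracy $\epsilon/10$ gives $S^-$ to relative error below $\epsilon$. Subtracting from the estimate of $S^+$ gives $|\hat S-S_J(\hat d)|\le\epsilon\bar S$.

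There are only three layers of summation, so the hidden power of $L$ is an absolute constant. ∎

## Appendix C: Proof of Theorem III.1(a)

We use the following facts about Boolean circuits.

* The sum of $n$ numbers of $P$ bits can be computed in depth $O(\log(nP))$ and size $n(P\log n)^{O(1)}$.
* Comparison, division, and the product of $O(P)$ such numbers take depth $O(\log P)$ and size $P^{O(1)}$ [21]. Truncated power series give the same bounds for $e^{-x}$ and $\sqrt x$ to $P$ bits. For the exponential, output zero if $x>P$. For the root, first scale $x$ into $[1/4,1]$.
* The eigenvalues of a symmetric $k\times k$ matrix of $P$-bit integers can be found within $2^{-P}$, with multiplicities, in depth $\log^{O(1)}(kP)$ and size $(kP)^{O(1)}$. One computes the characteristic polynomial [22], its square-free decomposition [23], and the roots of the real-rooted factors [24].

Take $P=CkL$ for a large constant $C$. The circuit has four stages.

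1. Compute all $K_{jl}$, and then all $d_G^2(i,l)$ by (II.1). Rank the latter by making all pairwise comparisons and counting, with ties broken by index. This gives $J$.
2. Fetch the $k$ rows of $K$ indexed by $J$ through multiplexers. Compute and rank all $d_G^2(j_a,l)$, and obtain the radii and densities.
3. Fetch $D_J$, approximate the eigenvalues of the integer matrix $2^{b+1}k^2G$, and choose $\hat d$ as in Appendix B.
4. Evaluate (II.3) for all $d\le k$ in parallel, with the constants $\omega_d$ hardwired. Select the value for $\hat d$.

We have $2^{-b-1}\le r_a\le\sqrt N$ for $a\ge2$, and $1\le\rho_j\le k$. Also $h^{-2}\le2^b$, $\operatorname{Tr}G\ge2^{-b}/k$ and $1/\omega_d\le2^{O(k\log k)}$. Sorting does not increase the maximum error in a list of values. Rounding errors are therefore amplified by at most $2^{O(kL)}$. Since $\bar S\ge1/N$, a large enough $C$ gives all the stated guarantees.

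The size is $N^2(kL)^{O(1)}$, and the depth is $O(\log(NP))+\log^{O(1)}(kP)$. Every fixed power of $\log\log N$ is $O(\log N)$, so this is the claimed depth. ∎

## Appendix D: Proof of Theorem III.2

We use a special case of the adversary bound [25, Theorem 2]. Let $\mathcal X$ and $\mathcal Y$ be disjoint sets of bit strings. Suppose each string of $\mathcal X$ is at Hamming distance one from at least $\mu$ strings of $\mathcal Y$, and each string of $\mathcal Y$ from at least $\mu'$ strings of $\mathcal X$. Then distinguishing the two sets with bounded error takes $\Omega(\sqrt{\mu\mu'})$ quantum queries.

### 1. A hard matrix problem

Put $n=\lfloor(N-6)/5\rfloor$ and $w=\lfloor(k-1)/3\rfloor\le n/2$, and let $1\le s\le n/4$. Consider matrices $B\in\{0,1\}^{n\times n}$ whose column sums are at most $4s$ and whose rows have sum $s-1$ (*light*) or $s$ (*heavy*). Let $\mathcal X$ consist of those with $w$ light rows, and $\mathcal Y$ of those with $w-1$.

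At most $n/4$ columns have sum $4s$. A matrix in $\mathcal X$ can therefore be moved into $\mathcal Y$ by adding a one in at least $wn/2$ ways. A matrix in $\mathcal Y$ can be moved into $\mathcal X$ by deleting a one in at least $sn/2$ ways. Distinguishing them takes

$$
\Omega(n\sqrt{ws})=\Omega(N\sqrt{ks}) \tag{D.1}
$$

quantum queries.

For the classical bound take $s=1$. Draw $B\in\mathcal Y$ by leaving the first $w-1$ rows empty and assigning the other rows to columns by a uniformly random injection. Obtain $B'\in\mathcal X$ by deleting a uniformly random one. A deterministic algorithm behaves identically on both unless, on $B$, it queries the deleted entry.

Suppose it makes $Q\le n^2/250$ distinct queries, and put $f=\lceil n/20\rceil$. The times at which it finds its first $f$ ones determine their positions. So it finds $f$ ones with probability at most $\binom Qf(2/n)^f\le2^{-f}$. It therefore queries the deleted entry with probability at most $2f/n+2^{-f}<1/3$. By averaging, randomized algorithms need $\Omega(N^2)$ queries.

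### 2. The point cloud

Choose independent uniform signs $\xi_{pq}$, known to the reduction. We use the following unit vectors:

* the point of interest $o$, and three copies of a *decoy* $z$;
* $k-1-3w\le2$ *extra* points;
* three *row points* $u_{p,1},u_{p,2},u_{p,3}$ for each row $p$;
* two *column points* $v_q^\pm$ for each column $q$, and further column points to bring the total to $N$.

Distinct column points have inner product $1/2$. We set

$$
\langle u_{p,c},v_q^\pm\rangle=\pm\alpha\,\xi_{pq}B_{pq},\qquad \langle o,z\rangle=\zeta\in[0,1),
$$

with $\alpha$ and $\zeta$ chosen below. All other pairs of distinct vectors are orthogonal. Each squared distance $2-2\langle\cdot,\cdot\rangle$ depends on at most one entry of $B$, so a distance query can be simulated with two queries to $B$.

Put $\kappa=e^{-2}$ and

$$
\beta=\kappa^2\big[(e^{2\alpha}-1)^2+(e^{-2\alpha}-1)^2\big]=\Theta(\alpha^2).
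$$

Choose a power of two $\alpha=\Theta(\sqrt\epsilon)$ with $\beta\ge60\epsilon$. Take $s=1$ for the classical bound. For the quantum bound take $s=\max\{1,\lfloor c_0/(\epsilon\ln N)\rfloor\}$. For small constants $c_0$ and $\epsilon_0$, we have $s\le n/4$ and $s\beta\le1$.

We must check that these vectors exist. The pair $o,z$ and the extra points occupy their own orthogonal subspaces. The Gram matrix of the row and column points is a matrix $\succeq I/2$ plus an off-diagonal part of norm $\sqrt6\,\alpha\|\xi\circ B\|$, where $\circ$ is the entrywise product. If $s=1$, then $\|\xi\circ B\|\le2$. In general, the bound for rectangular Rademacher series [26, Theorem 1.5] gives

$$
\Pr\big[\|\xi\circ B\|\ge t\big]\le2n\,e^{-t^2/(8s)},
$$

because all row and column sums are at most $4s$. For small $c_0$ and $\epsilon_0$, and for each fixed $B$, the off-diagonal part thus has norm at most $1/2$ with probability at least $0.99$. When $s=1$ this always holds. The Gram matrix is then positive semidefinite, so the cloud is Euclidean. The exceptional signs add at most $0.01$ to the error of the quantum reduction.

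### 3. Its neighborhoods

Put $x=K_{oz}=e^{2\zeta-2}$ and $R_0=2(1-\kappa)^2+3(x-\kappa)^2<4$. By (II.1),

$$
d_G^2(o,u_{p,c})=R_0+\beta\sum_qB_{pq},\qquad d_G^2(o,z)=4(1-x)^2 .
$$

The extra points are at squared diffusion distance $R_0$ from $o$. The column points are at squared diffusion distance at least $(2n-1)(e^{-1}-\kappa)^2>10$.

The function $4(1-x)^2-R_0$ exceeds $1$ at $x=\kappa$ and is negative at $x=1$. We can therefore fix $\zeta$, with $O(\log N)$ bits and independently of $B$, so that this function is within $\beta/4$ of $(s-\frac12)\beta$.

The points other than $o$ now fall into three classes, in increasing order of distance:

1. the extra points and the points of light rows;
2. the decoys;
3. all remaining points.

Squared distances in consecutive classes differ by a factor of at least $1+\beta/20>(1+\epsilon)^2$. Every $\epsilon$-neighborhood respects this order.

For $B\in\mathcal X$, the first class has $k-1$ points, so the neighborhood consists of $k$ orthonormal vectors. For $B\in\mathcal Y$, it consists of $o$, the $k-4$ points of the first class, and all three decoys. The neighborhood thus distinguishes $\mathcal X$ from $\mathcal Y$. Part (a) follows from (D.1) and its classical counterpart.

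### 4. Its dimension

Assume $k\epsilon\le1/4$, and put $f=\lfloor(1-\tau+\epsilon)(k-1)\rfloor$. For $B\in\mathcal X$, the matrix $G$ has $k-1$ eigenvalues equal to $1$ and one equal to $0$. Hence $\hat d\ge k-1-f$.

We show that $\hat d\le k-2-f$ for $B\in\mathcal Y$. The neighborhood has $k-2$ distinct points, so $\operatorname{rank}G\le k-3$. This settles the case $f\le1$.

Let $f\ge2$, which forces $k\ge19$ and $f-1\le k-5$. The sum of the $k$ points has squared norm at most $(k-4)+16$, so $\operatorname{Tr}G\ge k-1-12/k$. Zero-sum combinations of the $k-4$ first-class points give the eigenvalue $1$ with multiplicity at least $k-5$. The largest $k-2-f$ eigenvalues therefore omit at most $f-1$ of the trace. Moreover,

$$
f-1\le(1-\tau-\epsilon)(k-1)-\tfrac12\le(1-\tau-\epsilon)\operatorname{Tr}G .
$$

Thus $d_J(\tau+\epsilon)\le k-2-f$, and $\hat d$ alone distinguishes $\mathcal X$ from $\mathcal Y$.

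Finally, consider a classical or quantum circuit for $\hat d$. A randomized algorithm can reproduce its output distribution by reading only the inputs in the backward light cone of its $O(\log k)$ output bits. That cone must contain $\Omega(N^2)$ inputs. The circuit therefore has size $\Omega(N^2)$ and depth $\Omega(\log N)$. ∎

**Remark D.1.** Constant gaps and access to coordinates do not permit polylogarithmic cost either. Take $k=3$ and a small constant $\theta$. Place $\mathbf x_i$ at $(0,0)$ and three points at $(\theta,0)$, $(2\theta,0)$ and $(3\theta,0)$. Place all other points at $(N,0)$, except possibly one at $(0,\theta)$.

For large $N$, expand (II.1) in $\theta$. Up to $O(\theta^6)$, the smallest nonzero squared distances are $(36,96,180)\,\theta^4$ without the exceptional point. With it they are $(5,37,112)\,\theta^4$, the first belonging to that point. The neighborhood is collinear in the first case and a right isosceles triangle in the second, so $d_i=1$ or $2$, respectively. Deciding between them is unstructured search, which takes $\Omega(\sqrt N)$ queries [27].

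## Appendix E: Proof of Theorem IV.1

### 1. A data structure for all diffusion distances

**Proposition E.1.** *For distinct points, a quantum algorithm of cost $\widetilde O(N^{3/2}/\epsilon^2)$ builds, with high probability, a classical table with the following property. Given any $u,v$, a deterministic procedure with access to the table and to $D$ returns $d_G^2(u,v)$ to relative error $\epsilon$ at cost $\widetilde O(1/\epsilon^2)$.*

*Proof.* Let $y_j$ be the $j$-th row of $K$, so that $d_G(u,v)=\|y_u-y_v\|$. We store samples along a sparse set of edges, and join every pair of points by a short path of these edges.

**Sketching an edge.** Let $w=y_j-y_l\neq0$. Estimate $\|w\|^2$ at accuracy $\eta/4$ by Lemma A.2. Then draw $O(L/\eta^2)$ coordinates $c$ with probabilities $w_c^2/\|w\|^2$. Rejection sampling from a uniform coordinate, with twice the estimated squared norm as the bound, accepts with probability at least $1/(2N)$. With amplitude amplification, the sketch costs $\widetilde O(\sqrt N/\eta^2)$.

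For any vector $g$, the variable $g_c/w_c$ has mean $\langle w,g\rangle/\|w\|^2$ and second moment at most $\|g\|^2/\|w\|^2$, as in [15]. A median of means therefore gives $\langle w,g\rangle$ within $\eta\|w\|\|g\|$, at cost $\widetilde O(1/\eta^2)$. By a union bound, one sketch works for all $N^2$ vectors $g=y_u-y_v$.

Suppose sketched edges $w_1,w_2,\dots$ form a path of total length $\ell$ between $u$ and $v$. Since $d_G^2(u,v)=\sum_e\langle w_e,y_u-y_v\rangle$, we obtain $d_G^2(u,v)$ with error at most

$$
\eta\,\ell\,d_G(u,v). \tag{E.1}
$$

**Short paths through hubs.** Number the points in a uniformly random order. Call $p$ a *record* of $x$ if $p$ is strictly closer to $x$ than every earlier point. The number of records of $x$ is stochastically dominated by a sum of independent Bernoulli variables with means $1,1/2,\dots,1/N$. By a Chernoff bound, with high probability every point has at most $\Gamma=O(\log N)$ records.

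Put $\theta=1/(3\Gamma)$. Call $p$ a *hub* of $x$ if

$$
d_G(x,p)\le(1-\theta)\,d_G(x,a)\quad\text{for all }a<p .
$$

The points $1$ and $x$ are hubs of $x$, and no point after $x$ is one. We claim that any $u\ne v$ have a common hub $p$ with

$$
d_G(u,p)+d_G(p,v)\le6\Gamma\,d_G(u,v). \tag{E.2}
$$

Put $r=d_G(u,v)$. For $t=0,\dots,\Gamma$, consider the earliest point in the closed ball of radius $(3t+1)r$ about $u$. Each is a record of $u$. As the balls are nested, two consecutive ones, numbered $t$ and $t+1$, have the same earliest point $p$. This point is within $(3t+2)r$ of both $u$ and $v$. Every earlier point is farther than $(3t+3)r$ from both. Since $t<\Gamma$, the claim follows.

**Finding the hubs.** We process $x=1,2,\dots,N$ in turn. For each $x$ we build a list $P(x)$ of size $\widetilde O(1)$ that contains all its hubs. We sketch the edges from $x$ to the other members of $P(x)$ with $\eta=\theta/(250\Gamma)$.

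Once $u$ and $v$ have been processed, choose the member of $P(u)\cap P(v)$ with the least estimated sum of distances to them. By (E.2), this gives a path of at most two sketched edges and length at most $12\Gamma d_G(u,v)$, at cost $\widetilde O(1)$.

Set $P(1)=\{1\}$. To process $x>1$, start with $P(x)=\{x\}$ and the pivot $p=1$, and repeat the following steps.

1. Add $p$ to $P(x)$ and sketch the edge from $x$ to $p$.
2. For $a<x$, define $E(a)$ as the estimate of $d_G^2(x,a)$ obtained along this edge followed by the path from $p$ to $a$. Any one value $E(a)$ can be computed at cost $\widetilde O(1)$.
3. Use minimum finding to locate the first $a$ with $p<a<x$ and $E(a)\le(1-\theta/2)E(p)$. Make it the pivot, or stop if there is none.

Write $\varrho=d_G(x,p)$ and $M_a=\max\{\varrho,d_G(x,a)\}$. The path in step 2 has length at most $\varrho+12\Gamma(\varrho+d_G(x,a))\le25\Gamma M_a$. By (E.1),

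$$
|E(a)-d_G^2(x,a)|\le\tfrac{\theta}{10}M_a^2 .
$$

The threshold in step 3 therefore lies between $(1-0.6\,\theta)\varrho^2$ and $(1-0.4\,\theta)\varrho^2$. This has two consequences.

First, a hub $a$ with $p<a<x$ has $E(a)\le(1-0.9\,\theta)\varrho^2$ and passes the test. The pivots cannot skip it, so $P(x)$ contains every hub.

Second, a point with $d_G(x,a)\ge\varrho$ has $E(a)\ge(1-0.1\,\theta)\varrho^2$ and fails. A point that passes thus has $M_a=\varrho$, and so $d_G^2(x,a)\le(1-0.3\,\theta)\varrho^2$. All nonzero distances lie in $[2^{-b-1},\sqrt N]$, so there are only $O(L/\theta)$ pivots.

Each pivot costs $\widetilde O(\sqrt N)$, so all the lists cost $\widetilde O(N^{3/2})$. Finally, sketch the $\widetilde O(N)$ chosen edges again with $\eta=\epsilon/(12\Gamma)$. Applying (E.1) to the paths through common list members proves the proposition. ∎

### 2. The upper bound

Build the table at accuracy $c\epsilon/L$, for a small constant $c$. For each point, find and sort its $k$ smallest estimated distances by minimum finding. This gives all $\epsilon$-neighborhoods at cost $\widetilde O(N\sqrt{Nk}/\epsilon^2)$.

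The sorted estimates approximate the true sorted squared distances to the same relative accuracy. With the truncation in Step 4 of Appendix B, they give every $\rho_j$ to relative error $\epsilon/5$. Now perform Steps 2 and 3 of that appendix at each point, at cost $\widetilde O(k^3+k\sqrt{Nk/\epsilon})$ per point, and evaluate (II.3) directly. The total is the stated bound.

### 3. The lower bound

Let $N=2n$ with $n$ odd and large. Let $B\in\{0,1\}^{n\times n}$ describe a matching with $(n-1)/2$ or $(n+1)/2$ edges. A smaller matching can be extended in $(n+1)^2/4$ ways, and a larger one can be reduced in $(n+1)/2$ ways. By the adversary bound, distinguishing the two sizes takes $\Omega(n^{3/2})$ queries.

Take unit vectors $u_p,v_q$ with $\langle u_p,v_q\rangle=(1-2^{-8})B_{pq}$, all other pairs being orthogonal. Put $\kappa=e^{-2}$ and $\gamma=e^{-1/128}$. Matched partners have $d_G^2=2(1-\gamma)^2<0.001$. Any other pair has

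$$
d_G^2=2(1-\kappa)^2+\nu(\gamma-\kappa)^2\approx1.50+0.73\,\nu,
$$

where $\nu\in\{0,1,2\}$ counts its matched members.

With $k=3$, every $\epsilon$-neighborhood of an unmatched point consists of three unmatched points. They form an equilateral triangle, so $\hat d=2$.

Every $\epsilon$-neighborhood of a matched point contains its partner, and is a triangle with squared sides $2^{-7},2,2$. Its smaller nonzero eigenvalue is $2^{-8}$ and its trace exceeds $4/3$. The larger eigenvalue thus carries a fraction above $0.997>\tau+\epsilon$ of the trace, so $\hat d=1$.

The number of matched points is $n-1$ or $n+1$ out of $2n$. The median dimension is accordingly $2$ or $1$, and computing it takes $\Omega(N^{3/2})$ queries. ∎
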